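# The largest bandwidth for a smooth simultaneous confidence band built from a nonnegative kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** The usual kernel estimator of a cumulative distribution function (cdf) with a nonnegative kernel stays within $o_p(n^{-1/2})$ of the empirical cdf only for bandwidths up to about $n^{-1/4}$. We find the corresponding limit when the centres, the nonnegative weights and the individual bandwidths are chosen freely, with $h\to0$ a lower bound on the bandwidths. The kernel is symmetric, unimodal and compactly supported, and vanishes like a power at the ends of its support; a nondegeneracy condition is imposed when that power is two. Uniform closeness over a Hölder ball of order $s$ is attainable if and only if $\sqrt n\,h^{\min(s,r)}\to0$, with an extra logarithm when $3<s=r<4$. The order $r$ is 5 for the Epanechnikov and quartic kernels and 3 for the triweight kernel. For kernels that vanish quadratically it can be any number in $(3,4)$, and is then a zero of a Mellin transform.

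**Keywords:** bandwidth; confidence band; Hölder continuity; kernel mixture; Mellin transform; saturation

**AMS Subject Classifications:** 62G15; 62G20; 41A40

## 1. Introduction

Let $X_1,\dots,X_n$ be independent observations from a continuous cdf $F$, let $F_n$ be their empirical cdf, and write $\|\cdot\|$ for the supremum norm. If $L_{1-\alpha}$ is the $1-\alpha$ quantile of the Kolmogorov distribution, then $F_n\pm L_{1-\alpha}/\sqrt n$ is an asymptotic simultaneous confidence band for $F$. To obtain smooth boundaries, Wang, Cheng and Yang (2013) replaced $F_n$ by the estimator of Yamato (1973),

$$\hat F(x)=n^{-1}\sum_{i=1}^nG\Big(\frac{x-X_i}{h}\Big),\qquad G(x)=\int_{-\infty}^xK(u)\,du, \tag{1}$$

where the kernel $K$ is a symmetric probability density. They proved that

$$\|\hat F-F_n\|=o_p(n^{-1/2}) \tag{2}$$

when $F$ is Hölder of order $s\le2$ and $\sqrt n\,h^s\to0$. Related limit theorems are due to Yukich (1992) and van der Vaart (1994), and nonasymptotic bands to Adell, Alcalá and Sangüesa (2026).

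The restriction $s\le2$ confines the bandwidth to $o(n^{-1/4})$. For the estimator (1) this cannot be relaxed (Hjort and Walker 2001). Signed kernels permit more smoothing (Giné and Nickl 2009), but the estimator need not then be a cdf. The standard remedies that keep the kernel nonnegative are to vary the bandwidth (Abramson 1982), to reweight the observations (Hall and Turlach 1999), and to move them (Hall and Minnotte 2002). After normalisation, all of them give estimators of the form

$$\sum_iw_i\,G\Big(\frac{x-Y_i}{h_i}\Big),\qquad w_i\ge0,\quad\sum_iw_i=1,\quad h_i\ge h. \tag{3}$$

We ask how large $h$ can be if some estimator of this form is to satisfy (2).

Earlier work leaves a wide gap. Approximation of arbitrarily high order is possible at points where the density is positive (Hall and Minnotte 2002), or under conditions on the log density (Kruijer, Rousseau and van der Vaart 2010). Without such conditions, the convolution argument for mixtures stops at second order, as Nguyen, Nguyen, Westerhout and Guo (2025) point out. The closest negative result known to us is that of de Boor and Daniel (1974). They showed that splines with nonnegative B-spline coefficients may approximate a smooth nonnegative function only to second order. Their theorem concerns a fixed basis, whereas every parameter in (3) is free.

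This paper gives a necessary and sufficient bandwidth condition over Hölder balls, for the kernels described in Section 2. With the quartic kernel used by Wang et al. (2013), their theorem extends to the class (3) for all $s\le5$. This admits $h=o(n^{-1/10})$, and no continuous, symmetric, unimodal kernel of compact support does better. The smoother triweight kernel reaches only $o(n^{-1/6})$. Between these cases lies a continuum of exponents.

Section 2 states the results, Section 3 describes the estimator, and Section 4 gives examples. The proofs are in the appendix.

## 2. Main results

Write $s>0$ as $s=\nu+\delta$, with $\nu\ge0$ an integer and $\delta\in(0,1]$. For $M>0$, let $\mathcal F_s(M)$ be the set of cdfs such that

$$|F^{(\nu)}(x)-F^{(\nu)}(y)|\le M|x-y|^\delta,\qquad x,y\in\mathbb R.$$

Let $\mathcal M_h$ be the set of cdfs $\int G\{(x-y)/b\}\,\pi(dy,db)$, where $\pi$ is a probability measure on $\mathbb R\times[h,\infty)$. It contains every function (3). We make the following assumptions.

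**(A1)** *The cdf $F$ belongs to $\mathcal F_s(M)$.*

**(A2)** *The bandwidth $h=h_n>0$ tends to zero.*

**(A3)** *The kernel $K$ is a continuous symmetric probability density, supported on $[-1,1]$ and nonincreasing on $[0,1]$.*

**(A4)** *For some $q,t_0>0$, $K(t-1)=t^q\kappa(t)$ on $[0,t_0]$, where $\kappa\in C^\infty[0,t_0]$ and $\kappa(0)>0$. If $q=2$, then $\kappa'(0)\ne0$, and the smallest zero of*

$$m_K(z)=\int_0^\infty\{\kappa(0)t^2-K(t-1)\}\,t^{-z}\,dt,\qquad 3<z<4, \tag{4}$$

*is simple if there is one.*

The function $m_K$ is analytic and tends to $+\infty$ as $z\downarrow3$. Define the *saturation order* of $K$ by

$$r=\begin{cases}5,&q<2,\\ 5,&q=2\text{ and }m_K\text{ has no zero in }(3,4),\\ \text{the smallest zero of }m_K,&q=2\text{ and }m_K\text{ has a zero in }(3,4),\\ 3,&q>2.\end{cases} \tag{5}$$

For $0<h\le1$, put

$$R(h)=\begin{cases}h^r\log(e/h),&3<s=r<4,\\ h^{\min(s,r)},&\text{otherwise}.\end{cases} \tag{6}$$

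**Theorem 2.1.** *Under Assumptions (A1)–(A4), the following are equivalent.*

*(i) $\sqrt n\,R(h_n)\to0$.*

*(ii) There are estimators $\tilde F\in\mathcal M_{h_n}$ with $\|\tilde F-F_n\|=o_p(n^{-1/2})$ uniformly over $F\in\mathcal F_s(M)$.*

*When (i) holds, the minimum distance estimator (7) below has property (ii). Given $h$, it uses neither $s$ nor $M$.*

**Corollary 2.2.** *Assume (A1)–(A4).*

*(a) If $\sqrt n\,R(h_n)\to0$ and $\tilde F$ is the estimator (7), then uniformly over $F\in\mathcal F_s(M)$,*

$$P\{F(x)\in\tilde F(x)\pm L_{1-\alpha}/\sqrt n,\ x\in\mathbb R\}\to1-\alpha.$$

*(b) If $\sqrt n\,R(h_n)\to\infty$, then for each $\lambda>0$ and all large $n$, some $F\in\mathcal F_s(M)$ lies in none of the bands $H\pm\lambda/\sqrt n$ with $H\in\mathcal M_{h_n}$.*

In case (b) the worst coverage probability is exactly zero, however the centres, weights and bandwidths are chosen. Both results follow from a deterministic theorem. Write $\omega(g,h)=\sup_{|x-y|\le h}|g(x)-g(y)|$, so that $\omega(g,h)\le2\|g\|$.

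**Theorem 2.3.** *Under Assumptions (A3) and (A4), there are $c,C,h_0>0$, depending only on $K$, $s$ and $M$, such that the following hold for $h\le h_0$.*

*(a) For every $F\in\mathcal F_s(M)$ there is $H\in\mathcal M_h$ with $\|H-F\|\le CR(h)$.*

*(b) There is $F\in\mathcal F_s(M)$ with $\omega(H-F,h)\ge cR(h)$ for every $H\in\mathcal M_h$. If $r<5$ and $s>r$, a single $C^\infty$ cdf serves for all $h$.*

The obstructions occur where the density vanishes. Two zeros at distance of order $h$ give the bound $h^5$, which needs only (A3). For $r<5$, one quadratic zero is already an obstruction. Requiring a strictly positive density would not help, because such cdfs are dense in $\mathcal F_s(M)$.

These are worst-case results, and a particular $F$ may allow more smoothing. We do not determine $r$ in the degenerate cases excluded by (A4), which include the raised cosine kernel.

## 3. Implementation

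Following Deely and Kruse (1968), choose $\tilde F\in\mathcal M_h$ such that

$$\|\tilde F-F_n\|\le\inf_{H\in\mathcal M_h}\|H-F_n\|+n^{-1}. \tag{7}$$

The finite sums (3) with $w_i$, $Y_i$ and $h_i/h$ rational form a countable dense subset of $\mathcal M_h$. Hence $\tilde F$ can be chosen measurably among them.

For a continuous cdf $H$ and order statistics $X_{(1)}<\dots<X_{(n)}$,

$$\|H-F_n\|=\frac1{2n}+\max_i\Big|H(X_{(i)})-\frac{i-1/2}{n}\Big|.$$

Minimising over the weights, for a given finite list of centres and bandwidths, is therefore a linear programme.

The distance $\Delta=\|\tilde F-F_n\|$ is observable, so the rule of Hjort and Walker (2001) can be adapted to select $h$. Take the largest $h\in\{1,1/2,1/4,\dots\}$ for which $\Delta\le\tau_n/\sqrt n$, where $\tau_n\to0$ and $\tau_n\ge2/\sqrt n$. Such an $h$ exists, since the infimum in (7) tends to $1/(2n)$ as $h\to0$. By the triangle inequality, the resulting band has limiting coverage $1-\alpha$ for every continuous $F$.

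## 4. Examples

### 4.1. Kernels

The values in Table 1 are exact consequences of (5); no simulation is involved.

**Table 1.** Saturation orders and attainable bandwidths for $s>r$.

| Kernel | $q$ | $r$ | Attainable $h$ |
|---|---|---|---|
| Triangular, Epanechnikov | 1 | 5 | $o(n^{-1/10})$ |
| Quartic | 2 | 5 | $o(n^{-1/10})$ |
| Proportional to $(1-u^2)^2+(1-u^2)^3$ | 2 | $(25-\sqrt{313})/2\approx3.654$ | $o(n^{-1/(2r)})$ |
| Triweight, tricube | 3 | 3 | $o(n^{-1/6})$ |

To verify the two middle rows, let $K$ be proportional to $(1-u^2)^2+\lambda(1-u^2)^3$ on $[-1,1]$, with $\lambda\ge0$. Then $\kappa'(0)/\kappa(0)=2\lambda-1$. The function $-m_K$ is the analytic continuation of $\int_0^2K(t-1)t^{-z}dt$, which is a sum of two beta integrals. Thus $m_K(z)$ is a positive multiple of

$$\frac{2^{-z}}{(4-z)(5-z)}\Big\{\frac1{z-3}-\frac{12\lambda}{(6-z)(7-z)}\Big\}.$$

For $\lambda<1/2$ there is no zero, and $r=5$. For $\lambda>1/2$ there is one zero, which is simple, and $r$ solves $(6-r)(7-r)=12\lambda(r-3)$. As $\lambda$ runs through $(1/2,\infty)$, $r$ takes every value in $(3,4)$. The set of saturation orders under (A3) and (A4) is therefore exactly $[3,4)\cup\{5\}$.

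### 4.2. The exponential distribution

In the simulations of Wang et al. (2013), coverage collapsed for exponential data with a bandwidth of order $n^{-1/3}$. No estimator (3) can repair this asymptotically.

Let $F$ be the standard exponential cdf and $H\in\mathcal M_h$. Put $p(t)=H'(ht)$ and $\epsilon=\omega(H-F,h)/h$. Integrating inequality (A.3) of the appendix over $-d\le t\le0$ gives

$$de^{-hd}-\epsilon\le C\{\epsilon+d^q(d+\epsilon)\}.$$

A small fixed $d$ yields $\|H-F\|\ge ch$. If $\sqrt n\,h\to\infty$, every band $H\pm\lambda/\sqrt n$ with $H\in\mathcal M_h$ eventually misses $F$.

## Appendix

The letters $c$ and $C$ denote positive constants that depend only on $K$, $s$, $M$ and choices already fixed. Write $K_b(t)=K(t/b)/b$. A *$b$-mixture* is a function $\int K_{b'}(t-y)\,\pi(dy,db')$, where $\pi$ is a finite positive measure on $\mathbb R\times[b,\infty)$.

Since $0\le F\le1$, the Landau–Kolmogorov interpolation inequalities bound the first $\nu$ derivatives of any $F\in\mathcal F_s(M)$ by $C$. They also give $\mathcal F_s(M)\subset\mathcal F_{s'}(C)$ for $s'<s$.

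### A.1. Proofs of Theorem 2.1 and Corollary 2.2

These proofs use Theorem 2.3, which is proved in Sections A.2 and A.3.

Almost surely $F_n=U_n\circ F$, where $U_n$ is the empirical cdf of the uniform variables $F(X_i)$. Put $e_n(t)=U_n(t)-t$. By Donsker's theorem (Billingsley 1968), $\|e_n\|=O_p(n^{-1/2})$, and $\omega(e_n,a_n)=o_p(n^{-1/2})$ whenever $a_n\to0$. The law of $e_n$ does not depend on $F$.

Suppose that (i) holds. We may assume $s\le5$. Let $\Psi_n$ be the Bernstein polynomial of $U_n$ of degree $m=\lceil n^{1/12}\rceil$. It is nondecreasing and fixes 0 and 1. The Bernstein operator reproduces linear functions, so on $[0,1]$,

$$\|(\Psi_n-\mathrm{id})^{(j)}\|\le(2m)^j\|e_n\|=o_p(1),\qquad j\le5.$$

Chebyshev's inequality for the binomial distribution gives

$$\|\Psi_n-U_n\|\le\omega(e_n,m^{-1/4})+m^{-1/2}\|e_n\|=o_p(n^{-1/2}).$$

By the chain rule, $\Psi_n\circ F\in\mathcal F_s(C)$ with probability tending to one, uniformly in $F$. Applying Theorem 2.3(a) to this cdf shows that the infimum in (7) is at most $CR(h)+o_p(n^{-1/2})$. This proves (ii) for the estimator (7).

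Conversely, take the cdf $F$ of Theorem 2.3(b) with $h=h_n$. For every $H\in\mathcal M_h$,

$$2\|H-F_n\|\ge\omega(H-F,h)-\omega(F_n-F,h)\ge cR(h)-\omega(e_n,Ch^{\min(s,1)}).$$

The last term is $o_p(n^{-1/2})$, so (ii) implies (i).

Part (a) of the corollary follows from (ii) and Kolmogorov's theorem. Part (b) follows from Theorem 2.3(b). ∎

### A.2. Proof of Theorem 2.3(b)

Dilating $F$ changes $M$ and $h$ by constant factors, so it suffices to treat one value of $M$. Throughout, $H\in\mathcal M_h$ is arbitrary and $\omega=\omega(H-F,h)$.

*Step 1: the bounds $h^s$ and $h^5$.* Choose $\eta\in(0,1)$ with $K(2\eta)\ge K(0)/2$. For $0<a\le\eta$,

$$K(u)\le K(u-a)+K(u+a).$$

If $|u|\ge a/2$, this follows from unimodality. Otherwise both terms on the right are at least $K(0)/2$. With $d=\eta h$, it follows that

$$H'(x)\le H'(x-d)+H'(x+d). \tag{A.1}$$

Let $\phi$ be a smooth density supported on $[0,1]$. Take $F'$ proportional to $\phi(x-2)+d^{s-1}\phi(x/d)$. These cdfs lie in one Hölder ball of order $s$. Integrating (A.1) over $[0,d]$ gives $3\omega\ge cd^s$.

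Next take $F'$ proportional to $f_d(x)\chi(x)$, where $f_d(x)=(x^2-d^2)^2$ and $\chi\ge0$ is a smooth compactly supported function equal to one near zero. For each $s$, these cdfs lie in one Hölder ball of order $s$. For $|x|\le d/10$,

$$f_d(x)-f_d(x-d)-f_d(x+d)=d^4-10d^2x^2-x^4\ge d^4/2. \tag{A.2}$$

Integrating (A.1) over this interval gives $3\omega\ge cd^5$.

*Step 2: the bound $h^3$ when $q>2$.* For any $q>0$, (A3) and (A4) show that $K$ lies between two positive multiples of $W(u)=(1-|u|)_+^q$. For $b\ge1$ and $0<d\le1/4$,

$$W(u)\le2^qW(u-d/b)+(4d)^qW\{u+1/(2b)\}.$$

The first term on the right suffices if $u\ge-1+2d/b$, and the second suffices otherwise. Every 1-mixture $p$ therefore satisfies

$$p(t+d)\le C\{p(t)+d^qp(t+d+1/2)\}. \tag{A.3}$$

Fix a compactly supported $C^\infty$ density $f_0\le x^2$ that equals $x^2$ near zero, and let $F'=f_0$. Put $p(t)=h^{-2}H'(ht)$ and $\epsilon=h^{-3}\omega$. Integrating (A.3) over $[0,\zeta]$, with $\zeta\le1/4$, gives

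$$d^2\zeta\le C(\zeta^3+d^q\zeta+\epsilon).$$

If $q>2$, fix $d$ small and then $\zeta$ small. This gives $\epsilon\ge c$.

*Step 3: the bound at a zero of $m_K$.* We construct a test function that separates mixtures from densities with a quadratic zero.

**Lemma A.1.** *Let $q=2$, $\kappa'(0)\ne0$ and $m_K(3+\sigma)=0$, where $0<\sigma<1$. There are $b_0\ge1$ and an even $C^\infty$ function $\Phi$ with the following properties: $\Phi$ is a positive multiple of $|t|^{-3-\sigma}$ on $|t|\ge1$; $\int t^2\Phi(t)\,dt=0$; and $\int\Phi p\ge0$ for every $b_0$-mixture $p$.*

*Proof.* Put $k(t)=K(t-1)/\kappa(0)$. Then $k(t)=t^2-vt^3+O(t^4)$ as $t\downarrow0$, with $v\ne0$.

Choose a smooth function $Q_+$ that vanishes on $(-\infty,1/2]$, is positive on $(1/2,\infty)$, is nondecreasing up to $3/4$, and equals $t^{-\sigma}$ on $[1,\infty)$. We can arrange that

$$m=\int_0^1\{t^{-\sigma}-Q_+(t)\}\,dt$$

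has the sign of $v$. Note that $\int_0^AQ_+\le CQ_+(A)$ for $0\le A\le1$.

Let $Q_0(t)=t^2\chi(t/d)$, where $0<d\le1/2$ and $\chi$ is smooth, with $0\le\chi\le1$, $\chi=1$ on $(-\infty,-1]$ and $\chi(t)+\chi(-t)=1$. For $i\in\{+,0\}$ put $\Phi_i=-Q_i'''/2$. Integration by parts gives

$$\int\Phi_i(t)(t-A)_+^2\,dt=Q_i(A).$$

Hence the moments of orders $0,1,2$ are $0,0,0$ for $\Phi_+$ and $1,0,0$ for $\Phi_0$. The function $\Phi_0$ is even and supported in $[-d,d]$, and $\int|\Phi_0|$ does not depend on $d$. Set

$$\Phi(t)=\Phi_+(t)+\Phi_+(-t)+\Lambda\Phi_0(t),$$

with $\Lambda>0$ to be chosen. Only the last assertion of the lemma remains to be proved.

Let $k_{A,b}(t)=b^2k\{(t-A)/b\}$. This is a multiple of the kernel with bandwidth $b$ and left endpoint $A$. We must show that $\int\Phi k_{A,b}\ge0$ for all $A$ once $b$ is large. By symmetry we may assume $A\ge-b$. Fix $t_1\le1/4$ with $4t_1\le t_0$, and let $b\ge1/t_1$.

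If $A\ge1$, then $\Phi>0$ on the support of $k_{A,b}$.

If $-b\le A\le-t_1b$, uniform continuity of $k$ gives

$$b^{-2}\int\Phi k_{A,b}=\Lambda k(-A/b)+o(1)\ge\Lambda k(t_1)+o(1)$$

uniformly in $A$ as $b\to\infty$. This is positive for large $b$.

Now let $-t_1b\le A\le1$. With a smooth cut-off, write $k=k_1+k_2$, where $k_1$ is smooth on $[0,\infty)$ and supported in $[0,3t_1]$, and $k_2$ is supported in $[2t_1,2]$. Let $g\in C_c^\infty(\mathbb R)$ agree with $k_1'''$ on $(0,\infty)$, so that $g(0)=-6v$. Put $\Phi^*(t)=-(t^{-\sigma})'''/2$ and

$$J(x)=\frac12\int_0^\infty t^{-\sigma}g(t-x)\,dt+\int\Phi^*(t+x)k_2(t)\,dt,\qquad|x|\le t_1.$$

The function $J$ is Lipschitz. Three integrations by parts give

$$J(0)=\int_0^\infty\Phi^*(t)\{k(t)-t^2\}\,dt=0,$$

because $m_K(3+\sigma)=0$. Integrating by parts in the contribution of $k_1$ also gives

$$\begin{aligned}\int\Phi_+k_{A,b}={}&Q_+(A)+b^{-\sigma}J(A/b)-\frac1{2b}\int_0^1\{t^{-\sigma}-Q_+(t)\}\,g\Big(\frac{t-A}b\Big)dt\\&-\frac1{2b}\int_0^{\max(A,0)}Q_+(t)\,g\Big(\frac{t-A}b\Big)dt.\end{aligned}$$

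The first term dominates the last for large $b$. The third equals $3vm/b+O\{(1+|A|)b^{-2}\}$. Therefore

$$\int\Phi_+k_{A,b}\ge3vm/b-C(1+|A|)b^{-1-\sigma}. \tag{A.4}$$

Since $k_{A,b}(t)\le C(t-A)_+^2$,

$$\Big|\int\Phi_+(-t)k_{A,b}(t)\,dt\Big|\le CA^2\,I\{A\le-1/2\}. \tag{A.5}$$

If $A>-d$, then $k_{A,b}(t)=(t-A)_+^2+O(d^3/b)$ on $[-d,d]$, and $Q_0(A)\ge0$. If $A\le-d$, then $k_{A,b}$ has third derivative $O(1/b)$ on $(-d,d)$, and $k_{A,b}(0)\ge cA^2$. Thus

$$\int\Phi_0k_{A,b}\ge cA^2\,I\{A\le-d\}-Cd^3/b. \tag{A.6}$$

The constants in (A.4)–(A.6) do not depend on $\Lambda$ or $d$. Choose $\Lambda$ large and then $d$ small, so that

$$\int\Phi k_{A,b}\ge2vm/b+A^2I\{A\le-1/2\}-C(1+|A|)b^{-1-\sigma}.$$

As $vm>0$, this is positive for all $A\le1$ once $b$ is large. ∎

Suppose $3<r<4$. Put $\sigma=r-3$ and $a=h/b_0$, and take $F'=f_0$ as in Step 2. Define

$$p(t)=a^{-2}H'(at),\qquad f(t)=a^{-2}f_0(at).$$

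Then $p$ is a $b_0$-mixture, and $|\int_I(p-f)|\le a^{-3}\omega$ for every interval $I$ of length at most one. Integrating by parts on each unit interval gives $|\int\Phi(p-f)|\le Ca^{-3}\omega$. By Lemma A.1,

$$Ca^{-3}\omega\ge\int\Phi(t)\{t^2-f(t)\}\,dt. \tag{A.7}$$

For small $a$, the integrand vanishes on $[-1,1]$ and is nonnegative elsewhere. Since $f=0$ for $|t|\ge C/a$, the integral is at least $ca^\sigma$. Hence $\omega\ge ch^r$.

If $s=r$, take instead a compactly supported density $f_0\le x^2$ that is smooth away from zero and equals $x^2-|x|^{2+\sigma}$ on $[-1/2,1/2]$. Its cdf is Hölder of order $r$. Now $t^2-f(t)=a^\sigma|t|^{2+\sigma}$ for $|t|\le1/(2a)$. The right side of (A.7) is then at least $a^\sigma\{c\log(1/a)-C\}$, so $\omega\ge ch^r\log(e/h)$.

Steps 1–3 cover all the cases in (6). ∎

### A.3. Proof of Theorem 2.3(a)

The first lemma turns a uniform approximation of a density into one of its integral, with no accumulation of error.

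**Lemma A.2.** *Let $f\ge0$ be integrable, and suppose that $\|K*g-f\|\le\epsilon$ for some $g\ge0$ and $\epsilon>0$. Then there is a 1-mixture $p$ with $\int p=\int f$ and $\sup_t|\int_{-\infty}^t(p-f)|\le5\epsilon$.*

*Proof.* We may assume $\int f=1$. The functions $\int_{-\infty}^t(f-K*\pi)$, with $\pi$ a probability measure, form a convex subset of $C_0(\mathbb R)$. Let $D$ be its distance from zero.

By the Hahn–Banach theorem, some signed measure $\lambda$ of total variation at most one gives each of these functions an integral of at least $D$. Put

$$\psi(x)=\lambda([x,\infty)),\qquad\phi=\int\psi f-D-\psi.$$

Taking $\pi$ to be a point mass shows that $K*\phi\ge0$. Also $\int\phi f=-D$.

Let $V(x)=|\lambda|([x-2,x+2])$ and $\phi_1=\min(\phi,V)$. Then $\int V\le4$, and $|\phi(x)-\phi(y)|\le V(x)$ whenever $|x-y|\le2$. Since $K*\phi\ge0$, every interval $[x-1,x+1]$ contains a point at which $\phi\ge0$. Hence $|\phi_1|\le V$.

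We claim that $K*\phi_1\ge0$. If $\phi\ge0$ throughout $[y-1,y+1]$, so is $\phi_1$. Otherwise $\phi\le V$ throughout that interval, and $\phi_1=\phi$ there. In both cases $K*\phi_1(y)\ge0$. Consequently

$$-D\ge\int\phi_1f\ge\int\phi_1\,(K*g)-4\epsilon=\int(K*\phi_1)\,g-4\epsilon\ge-4\epsilon.\qquad∎$$

The next lemma is of the type studied by Diamond and Essén (1978); we include a proof. Write $\hat\psi(\sigma)=\int_0^\infty\psi(t)t^{-\sigma-1}dt$.

**Lemma A.3.** *Let $\psi$ be continuous on $(0,\infty)$ and equal to one for large $t$, with $\psi(t)\sim ct^\delta$ as $t\downarrow0$ for some $c>0$. Suppose that $\hat\psi>0$ on $(0,\delta)$. Then there is a random variable $B$, with a $C^\infty$ density compactly supported in $(0,\infty)$, such that $E\psi(t/B)>0$ for all $t>0$.*

*Proof.* Put $\Psi(u)=\psi(e^u)$, and choose $T_0$ so that $\Psi>0$ on $|u|\ge T_0$. We first find $T>T_0$ and $N$ such that

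$$I(\sigma)=\int_{-T}^T\Psi(u)e^{-\sigma u-u^2/N}du>0\qquad\text{for all real }\sigma. \tag{A.8}$$

We have

$$e^{\sigma T_0}I(\sigma)\ge\int_{T_0}^T\Psi(u)e^{-\sigma(u-T_0)-u^2/N}du-\int_{-T_0}^{T_0}|\Psi(u)|e^{-\sigma(u-T_0)}du.$$

The right side is nonincreasing in $\sigma$. With $T=N=\infty$ it tends to infinity as $\sigma\downarrow0$. So for some small $\sigma_0>0$, (A.8) holds on $(-\infty,\sigma_0]$ for all large $T$ and $N$.

The same argument on the left tail covers $[\sigma_1,\infty)$ for some $\sigma_1<\delta$. On $[\sigma_0,\sigma_1]$, $I$ converges uniformly to $\hat\psi>0$ as $T,N\to\infty$. This proves (A.8).

Let $w(y)=\chi(y)e^{-y^2/N}$, where $\chi\in C_c^\infty$ is even, nonincreasing on $[0,\infty)$, and equal to one on $[-T_1,T_1]$. If $|x|\le T_1-T$, then

$$\Psi*w(x)\ge w(x)I(-2x/N)>0.$$

If $x>T_1-T$, the negative contribution to $\Psi*w(x)$ is at most $Cw(x-T_0)$. The range $T_0+1\le u\le T_0+2$ contributes at least

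$$c\,w(x-T_0-1)\ge c\,e^{\{2(x-T_0)-1\}/N}w(x-T_0).$$

For $T_1$ large, this shows that $\Psi*w(x)>0$ when $w(x-T_0)>0$. When $w(x-T_0)=0$, only positive values of $\Psi$ contribute. The case $x<T-T_1$ is symmetric.

Finally, let $\log B$ have density proportional to $w$. ∎

By the inclusion of Hölder balls, we may assume $s\le r$ if $r\in\{3,5\}$. If $3<r<4$, we may assume that $s<4$ and that $m_K(z)/(r-z)>0$ on $(3,s]$. This is possible because the zero is simple; the quotient is defined at $z=r$ by continuity. Neither reduction changes $R$.

The following lemma supplies mixtures that match a quadratic zero from below.

**Lemma A.4.** *Under these reductions let $s>3$, and put $\beta=s-1$ and $j=\nu-1\in\{2,3\}$. There are $\eta>0$ and functions $P_\theta$ on $[0,\infty)$ that vanish on $[1,\infty)$. Here $\theta=0$ if $j=2$, and $\theta$ ranges over a neighbourhood of zero if $j=3$. Uniformly in $\theta$:*

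*(a) $P_\theta^{(j)}$ is Hölder of order $\delta$ on $[0,\infty)$;*

*(b) $\eta t^\beta\le t^2+\theta t^3-P_\theta(t)\le Ct^\beta$ on $[0,1]$;*

*(c) for $0<b\le1$, $P_\theta$ extended by zero is the sum of a $b$-mixture and a nonnegative function supported in $[0,C_0b]$ with integral at most $CR(b)$.*

*Proof.* It suffices to obtain support in some $[0,T]$, with (b) valid on that interval, and then to pass to $T^{-2}P_{\theta/T}(Tt)$.

We shall twice use the following fact. If $V$ is a random variable in $(0,1)$ and $0<\gamma\le1$, then

$$\Xi(x)=E\{1-(xV)^\gamma\}_+\ \text{ decreases to }0,\qquad\Xi(x)\le1-c\min(1,x^\gamma). \tag{A.9}$$

*Step 1: a mixture with a quadratic edge.* If $q=2$, put $k(t)=K(t-1)/\kappa(0)$.

If $q<2$, write $K(t-1)/\kappa(0)=t^q\bar\kappa(t)$ for $t>0$, so that $\bar\kappa(t)\le\min(1+Ct,C)$. Convolve this function with $t^{1-q}(1-t/\epsilon)_+I\{t>0\}/\mathrm B(q+1,2-q)$. The result is

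$$k(t)=t^2E\big[\bar\kappa(tU)\{1-t(1-U)/\epsilon\}_+\big],\qquad t\ge0,$$

where $U$ has the beta distribution with parameters $q+1$ and $2-q$.

Apply (A.9) with $\gamma=1$ and $V=1-U$, and choose $x_0$ with $C\,\Xi(x_0)<1$. Then $k(t)<t^2$ for $t\ge x_0\epsilon$. For $t\le x_0\epsilon$ and $\epsilon$ small,

$$k(t)/t^2\le(1+Ct)(1-ct/\epsilon)\le1-t.$$

In both cases $k$ is a compactly supported mixture of kernels of bandwidth one. The function $\psi(t)=1-k(t)/t^2$ is continuous on $[0,\infty)$, smooth near zero, zero at zero, and equal to one for large $t$.

If $q=2$, then $\hat\psi(\sigma)=m_K(3+\sigma)/\kappa(0)$. If $r=5$, then $\hat\psi>0$ on $(0,1)$ and $\psi'(0)>0$. For $q<2$ this follows from the bounds above. For $q=2$ it follows from $(1-\sigma)\hat\psi(\sigma)\to\psi'(0)\ne0$ as $\sigma\uparrow1$.

*Step 2: $3<s<4$.* For $0<\lambda<1$, let $B_\lambda$ have density $\lambda b^{\lambda-1}$ on $(0,1)$. Then

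$$T_\lambda\psi(t):=E\psi(t/B_\lambda)=\lambda\hat\psi(\lambda)t^\lambda-\lambda\int_0^1\psi(ty)y^{-\lambda-1}dy. \tag{A.10}$$

The last integral is smooth near $t=0$ and vanishes there. Also

$$\widehat{T_\lambda\psi}(\sigma)=\frac{\lambda\hat\psi(\sigma)}{\lambda-\sigma},\qquad0<\sigma<\lambda.$$

If $\hat\psi(\lambda)=0$, the first term of (A.10) disappears, and this identity extends analytically to $(0,1)$.

Put $\psi_0=\psi$ if $s<r$, and $\psi_0=T_{r-3}\psi$ if $s\ge r$. In either case $\psi_0$ is smooth near zero, $\psi_0(0)=0$, and $\hat\psi_0>0$ on $(0,\delta]$. By (A.10), $T_\delta\psi_0$ satisfies the hypotheses of Lemma A.3. Let $B$ be the variable that the lemma provides.

Using independent factors, put $S=BB_\delta$ if $s<r$, and $S=BB_\delta B_{r-3}$ if $s\ge r$. Define

$$P_0(t)=E\{S^2k(t/S)\}=t^2\{1-D(t)\},\qquad D(t)=E\psi(t/S).$$

The function $D$ is positive and smooth on $(0,\infty)$. Near zero it is $ct^\delta$ plus a smooth function vanishing at zero. Since $S$ is bounded, $P_0$ has compact support, and (a) and (b) follow.

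For (c), split the expectation according to whether $S\ge b$. The part with $S<b$ is supported in $[0,Cb]$ and has integral at most $Cb^3P(S<b)$. For $s<r$, $s=r$ and $s>r$ respectively, $P(S<b)$ is at most

$$Cb^\delta,\qquad Cb^{r-3}\log(e/b),\qquad Cb^{r-3}.$$

This gives (c).

*Step 3: $s=4$.* Here $r=5$, and Lemma A.3 applies to $\psi$ with exponent one. Put $D(t)=E\psi(t/B)$ and

$$k^*(t)=E\{B^2k(t/B)\}=t^2\{1-D(t)\}.$$

This function is smooth on $[0,\infty)$ and compactly supported. Moreover $D>0$ on $(0,\infty)$, and $D(t)=vt+O(t^2)$ with $v>0$.

Take $P_0=k^*$. Properties (a) and (b) are immediate. Property (c) holds because the bandwidths in $k^*$ are bounded below.

*Step 4: $4<s\le5$.* Keep $k^*$, $D$ and $v$ from Step 3, and let $k^*$ be supported in $[0,T-1]$. For $0<\epsilon\le1$, put

$$g_\epsilon(t)=\{1-(t/\epsilon)^\delta\}_+I\{t\ge0\},\qquad u=3k^**g_\epsilon.$$

Then $u$ is a mixture supported in $[0,T]$, and $|u(t)-t^3|\le C_\epsilon t^{3+\delta}$ there. On $(0,\infty)$, $u'''$ is $6g_\epsilon$ plus a Lipschitz function.

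Since $k^*(t)\le t^2$, we have $u(t)\le t^3\Xi(t/\epsilon)$. Here $\Xi$ is as in (A.9), with $\gamma=\delta$ and $V$ having density $3(1-y)^2$. On $(0,T]$ we also have $D(t)/t\ge\max(v-Ct,c_1)$ for some $c_1>0$.

Choose $x_0$ with $v\,\Xi(x_0)\le c_1/2$. Then

$$t^{-3}\{t^2-k^*(t)-vu(t)\}\ge\begin{cases}c(t/\epsilon)^\delta-Ct,&0<t\le x_0\epsilon,\\ c_1/2,&x_0\epsilon\le t\le T.\end{cases}$$

For a small fixed $\epsilon$, this is at least $2\eta t^\delta$ with some $\eta>0$.

Put $P_\theta=k^*+(v+\theta)u$. Since

$$t^2+\theta t^3-P_\theta=(t^2-k^*-vu)+\theta(t^3-u),$$

property (b) holds for small $|\theta|$. Properties (a) and (c) hold as in Step 3. ∎

*Completion of the proof.* If $s\le2$, Taylor's formula gives $\|K_h*F-F\|\le Ch^s$.

For $s>2$, rescale by putting $f(t)=M^{-1}h^{1-s}F'(ht)$. Then $f^{(\nu-1)}$ is Hölder of order $\delta$ with constant at most one. It suffices to find a 1-mixture $p$ such that

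$$\int p=\int f,\qquad\sup_t\Big|\int_{-\infty}^t(p-f)\Big|\le Ch^{-s}R(h). \tag{A.11}$$

If $s\le3$, then $\|K*f-f\|\le C$, and Lemma A.2 gives (A.11).

Let $s>3$, use the notation of Lemma A.4, and put $\mu=\int u^2K(u)\,du\le1$. For any function $g$ whose $j$th derivative is Hölder of order $\delta$ with constant $C$, Taylor's formula and the symmetry of $K$ give

$$\|K*(g-\tfrac\mu2g'')-g\|\le C'. \tag{A.12}$$

The function $f-\mu f''/2$ can be very negative near a nondegenerate minimum of $f$. We isolate these minima, in the manner of Fefferman and Phong (1978), and treat them with Lemma A.4.

Suppose that $b=f''(x)\ge\max\{1,f(x)\}$, and put $\rho=b^{1/(\beta-2)}$. If $j=3$, nonnegativity of $f(x\pm t)$ gives

$$|f'(x)t+f'''(x)t^3/6|\le f(x)+bt^2/2+|t|^\beta.$$

Using this at $t=\rho$ and $t=2\rho$ yields $|f'''(x)|\le Cb/\rho$. Hence, for both values of $j$, there is $\epsilon_0>0$ such that

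$$f''(x+t)\ge b/2\qquad\text{for }|t|\le\epsilon_0\rho. \tag{A.13}$$

Fix a small $\epsilon\le\epsilon_0/2$ and then a large $b_1$. Let

$$Z=\big\{z:\ f'(z)=0,\ f''(z)\ge\max\{b_1,f(z)\}\big\}.$$

For $z\in Z$, put

$$a=f''(z)/2,\qquad\ell=\epsilon a^{1/(\beta-2)},\qquad I_z=[z-\ell,z+\ell].$$

We take $b_1$ so large that $\ell\ge C_0+2$. By (A.13), $z$ is the only critical point of $f$ within distance $2\ell$ of $z$. The intervals $I_z$ are therefore disjoint.

We claim that

$$f-\tfrac\mu2f''\ge-b_1\qquad\text{outside }\textstyle\bigcup_zI_z. \tag{A.14}$$

If the inequality fails at $x$, then $b=f''(x)>2b_1$ and $f(x)<b/2$. By (A.13), $f''\ge b/2$ on $[x-2,x+2]$. If $f'(x+2)\le0$ or $f'(x-2)\ge0$, Taylor's formula at that endpoint gives $f(x)\ge b$, a contradiction.

So $f$ attains its minimum over $[x-2,x+2]$ at an interior point $z$. There $f''(z)\ge b/2\ge\max\{b_1,f(z)\}$. Thus $z\in Z$ and $x\in I_z$, which proves (A.14).

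For $z\in Z$, put $\theta=0$ if $j=2$, and $\theta=f'''(z)\ell/(6a)$ if $j=3$. Then $|\theta|\le C\epsilon$, so $P_{\pm\theta}$ are available. Define

$$p_z(z\pm t)=a\ell^2P_{\pm\theta}(t/\ell),\qquad t\ge0.$$

By Lemma A.4(b), the derivatives of $p_z$ at $z$ of orders $1,\dots,j$ agree from both sides and equal those of $f$. Since $a\ell^{2-\beta}=\epsilon^{2-\beta}$, the function $p_z^{(j)}$ is Hölder with a constant independent of $z$. For $\epsilon$ small enough,

$$(f-p_z)(z+t)\ge(\eta\epsilon^{2-\beta}-1)|t|^\beta\ge|t|^\beta,\qquad|t|\le\ell.$$

Thus $f_1=f-\sum_zp_z$ is nonnegative, and $f_1^{(j)}$ is Hölder with constant $C$. On $I_z$ we have $|f_1''(z+t)|\le C|t|^{\beta-2}$, so

$$(f_1-\tfrac\mu2f_1'')(z+t)\ge|t|^\beta-C|t|^{\beta-2}\ge-C.$$

Together with (A.14), this shows that $f_1-\mu f_1''/2+C\ge0$ everywhere. By (A.12) and Lemma A.2, $f_1$ can be replaced by a 1-mixture of the same mass, with integrated error at most $C$.

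It remains to treat the functions $p_z$. By Lemma A.4(c) with $b=1/\ell$, each is a 1-mixture plus a nonnegative remainder. The remainder is supported within distance $C_0$ of $z$ and has mass at most

$$Ca\ell^3R(1/\ell)\le C\ell^sR(1/\ell).$$

Since $\|F'''\|\le C$, we have $a\le Ch^{3-s}$, and hence $\ell\le C/h$. The mass is therefore at most $Ch^{-s}R(h)$.

Replace each remainder by the multiple of $K(\cdot-z)$ with the same mass. This changes the integral from $-\infty$ only inside $I_z$, and by at most that mass. Because the intervals $I_z$ are disjoint, (A.11) follows. ∎
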